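# Taking Over a Network Under Detection: Sharp Thresholds for Expanders, Random Graphs and Hypercubes

Claude

*Autonomous unpublished manuscript*

## Abstract

In Kronzilber's model of network intrusion, a detected attack removes the computer that launched it, and the attacker can use only computers that remain connected to his home node. We ask when an attacker who knows the topology and has no deadline can infect every one of $M$ computers. Let $p\in(0,1)$ be the fixed probability that an attack succeeds before it is detected. Put $q=1-p$, $\alpha=1-q/p$ and $\Lambda=\log M/\log(1/q)$.

As $M\to\infty$, the optimal takeover probability tends to zero if $p\le1/2$. For $p>1/2$ we determine three sharp thresholds, across which its limit jumps from $0$ to $\alpha$. On chains of hypercubes entered at one end, the threshold degree is $\Lambda$, and no network can be taken over with asymptotically smaller maximum degree. On regular graphs whose nontrivial eigenvalues are negligible relative to the degree, it is $\Lambda/\alpha$. On the Erdős–Rényi graph, the threshold mean degree is $\max\{p^{-1}\log M,\Lambda/\alpha\}$. In particular, for $1/2<p\le0.7$ the hypercube can be taken over, while such an expander of the same size and degree cannot.

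# CHAPTER 1: Introduction

This chapter poses the question and summarizes the answer.

## 1.1 Background and Motivation

Kronzilber [1] treats the computers of a network as bandit arms that must be infected before they can be sampled. Without detection, an attacker with a long horizon infects all of them [1, Section 3.3.2]. With detection, the thesis considers a linear network, where one detected attack ends the expansion. An approximate calculation there gives a critical detection probability $d_c=s/(1-s)$, where $s$ is the probability of a successful attack.

In a network with many links, a target that survives one attack can be attacked from another neighbor. However, a detection costs the attacker a whole computer, and with it one chance at each of that computer's neighbors. We study when he can nevertheless reach every arm.

## 1.2 Model and Approach

An attack succeeds with probability $s\in(0,1)$. A failed attack is detected with probability $d\in(0,1]$, and its source is then removed. With no deadline, undetected failures change nothing, so we discard them. The parameters that remain are

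$$p=\frac{s}{s+(1-s)d},\qquad q=1-p,\qquad \beta=\frac qp=\frac d{d_c},\qquad \alpha=1-\beta .$$

A *takeover* occurs if every computer is infected at some time. Sampling is free of risk in [1], so a takeover allows the attacker to sample each arm, upon infection, as often as he wishes.

## 1.3 Novelty

To our knowledge, takeover has not been studied in this model. The natural benchmark is a detection that destroys only the attacked link. Takeover is then equivalent to connectivity after bond percolation, which is well understood.

For fixed $d<d_c$, and with $\Lambda=\log M/\log(1/q)$, we prove the thresholds in the last column.

| Network | Necessary by percolation | Takeover threshold |
|---|---|---|
| $r$-regular, nontrivial eigenvalues $o(r)$ | $r=\Lambda$ | $r=\Lambda/\alpha$ |
| Erdős–Rényi, mean degree $r=c\log M$ | $r=p^{-1}\log M$ | $r=\max\{p^{-1}\log M,\Lambda/\alpha\}$ |
| Chain of $k$-cubes, home in the first | $k=\Lambda$ | $k=\Lambda$ |

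Losing the source thus multiplies the degree required on expanders by $1/(1-d/d_c)$. On hypercubes it does not move the threshold.

## 1.4 Research Questions

- How many links per computer does a takeover require?
- Does good expansion help the attacker or the defender?
- Is $d_c$ the exact threshold for some natural sparse network?

# CHAPTER 2: Background and Literature Review

This chapter describes the closest earlier work and the tools that we borrow.

## 2.1 Literature Review for Random Subgraphs

Erdős and Rényi [2] show that $G(M,c\log M/M)$ is disconnected with high probability for $c<1$ and connected for $c>1$. Burtin [3] and Erdős and Spencer [4] show that the percolated hypercube becomes connected at $p=1/2$.

Diskin and Geisler [5] prove that connectivity arrives when the last isolated vertex disappears, for regular graphs with mild global expansion and nearly optimal expansion of small sets. In that theory, hypercubes and pseudo-random graphs obey the same rule. Our results separate them.

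We adapt three algorithmic ideas. The first is the use of a depth-first search stack as a long path, as in Krivelevich and Sudakov [6]. The second is the random choice of an unused neighbor to avoid exhausting any neighborhood, as in Sudakov and Vondrák [7]. The third is exchange along one hypercube coordinate at a time, as in Cybenko [8].

## 2.2 Literature Review for Intrusion and Exploration Models

Kouam and Rass [9] study a game in which detection sends an attacker back along his route to a single asset. Anagnostopoulos, Cohen, Leonardi and Łącki [10] maximize the reward of a connected exploration with random edge costs and a budget. Petručeņa [11] studies survival in online exploration of graphs with fatal vertices. These objectives differ from ours, which is to reach all vertices while sources are being removed.

## 2.3 Cited Tools

We use Chernoff bounds, Hall's theorem, the Erdős–Rényi theorem above, and the following results.

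- **Local lemma** [12]. Suppose each of finitely many events has probability at most $\pi$ and is mutually independent of all but $D$ others. If $e\pi(D+1)\le1$, then with positive probability none occurs.
- **Mixing lemma** [12]. If the nontrivial adjacency eigenvalues of an $r$-regular graph have absolute value at most $\gamma r$, then (3.1) below holds.
- **Spectral concentration** [13, Theorem 5.2]. For fixed $c>0$, the adjacency matrix $A$ of $G(M,c\log M/M)$ satisfies $\|A-EA\|=O(\sqrt{\log M})$ with probability $1-o(1)$.

# CHAPTER 3: Problem Formulation and Methodology

Section 3.1 fixes notation, and Section 3.2 bounds the performance of every policy. Section 3.3 gives a routine for infecting the last few computers. Sections 3.4 and 3.5 use it to build policies for expanders and for subcubes.

## 3.1 Background

The network is a graph $G=(V,E)$ with $M$ computers and home node $o$, known to the attacker. A computer is *fresh* (never infected), *live* or *removed*. Initially $o$ is live and the rest are fresh.

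A computer joined to $o$ by a live path may attack a fresh neighbor. With probability $p$ the target becomes live, and otherwise the source is removed. Let $\theta(G)$ be the largest probability, over adaptive randomized policies, of leaving no fresh computer. Limits are taken as $M\to\infty$ with $p$ fixed.

Each attack reads a new independent coin. We may attach the coins to times, links, sources or targets, provided that none is used twice or inspected in advance.

A policy *retires* a computer by committing never to attack from it again. A live computer is *secure* if it is joined to $o$ by a live path whose other members are retired. It then stays secure unless it is itself removed.

Write $\deg(v,T)$ for the number of neighbors of $v$ in $T$, and $e(S,T)=\sum_{v\in S}\deg(v,T)$. Call $G$ *$(r,\gamma)$-mixing* if, for all $S,T\subseteq V$,

$$\left|e(S,T)-\frac{r|S||T|}{M}\right|\le\gamma r\sqrt{|S||T|}.\tag{3.1}$$

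Two immediate consequences are

$$|S||T|\le\gamma^2M^2\quad\text{if } e(S,T)=0,\tag{3.2}$$

$$|S|\le(2\gamma/\kappa)^2|T|\quad\text{if } |T|\le\kappa M/2\text{ and }\deg(v,T)\ge\kappa r\text{ for all }v\in S.\tag{3.3}$$

We also need a binomial estimate. For fixed $\pi\in(0,1)$ and $C,\xi>0$, there is $\sigma\in(0,1)$ such that

$$P(\mathrm{Bin}(m,\pi)<\sigma r)\le(1-\pi)^{m-\xi r}\qquad\text{for all } m\le Cr.\tag{3.4}$$

Indeed, the left side is at most $y^{-\sigma r}(1-\pi+\pi y)^m$ for $0<y<1$. Choose $y$ small, and then $\sigma$ small.

## 3.2 Limits on Every Attacker

Let $G_p$ retain each link of $G$ independently with probability $p$.

**Proposition 3.2.1** *For any sequence of networks:*

*(a) $\limsup\theta(G)\le\max\{\alpha,0\}$.*

*(b) $\theta(G)\le P(G_p\text{ is connected})$.*

*(c) If the maximum degree is at most $(1-\epsilon)\Lambda$ for a fixed $\epsilon>0$, then $\theta(G)\to0$.*

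**Proof** The number of live computers is a walk from $1$ with steps $+1$ and $-1$, of probabilities $p$ and $q$. A takeover requires at least $M-1$ steps without hitting zero. The probability of never hitting zero is $\max\{\alpha,0\}$, which gives (a).

Each link carries at most one attack, so attach the coins to links. In a takeover the successful attacks form a spanning tree of $G_p$. This gives (b).

For (c), take an independent set of at least $M/(\Lambda+1)$ computers. Its members are isolated in $G_p$ independently, each with probability at least $M^{-1+\epsilon}$. Now apply (b). ∎

Expanders present a second obstacle. A takeover removes about $\beta M$ computers, and mixing prevents the attacker from keeping them away from his last targets.

**Proposition 3.2.2** *Fix $p>1/2$ and $\epsilon>0$. If $G$ is $(r,\gamma)$-mixing with $\gamma\to0$ and $\alpha r\le(1-\epsilon)\Lambda$, then $\theta(G)\to0$.*

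**Proof** Fix a small $\eta>0$, and stop any policy when the fresh set $S$ first has $\lceil\eta M\rceil$ members. Attach the coins so far to times. By the law of large numbers, with probability $1-o(1)$ either this moment never comes or at least $(\beta-2\eta)M$ computers have been removed.

In the second case, let $A$ be the set of computers not removed. By (3.1), for large $M$,

$$e(S,A)\le(\alpha+2\eta+\gamma/\sqrt\eta)\,r|S|\le(\alpha+3\eta)\,r|S|.$$

Hence $\Omega(M)$ members of $S$ have at most $k=\lfloor(\alpha+4\eta)r\rfloor$ neighbors in $A$.

Attach the remaining coins to targets. Every failed attack removes a neighbor of its target, so each of these members needs a success among its own first $k$ coins. This has probability at most $(1-q^k)^{\Omega(M)}$. For small $\eta$ we have $q^k\ge M^{-1+\epsilon/2}$, and the bound tends to zero. ∎

## 3.3 Infecting the Last Computers

**Finishing Algorithm**

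1. **Require:** a set $F$ of fresh computers and a set $R$ of secure, unretired computers.
2. **For** each $v\in F$ in a fixed order, its unretired neighbors in $R$ attack it in uniformly random order until one succeeds.
3. **Retire** each computer as soon as it has attacked.

Give each member of $R$ one coin, and let $R^+$ consist of those whose coins are successes. The algorithm does not know $R^+$. In the next proposition we condition on the coins, so only the orders are random.

**Proposition 3.3.1** *Suppose that every $v\in F$ has between $a>0$ and $\Delta$ neighbors in $R^+$, and every $u\in R$ has at most $b$ neighbors in $F$. Call a run* regular *if every target has at least $a/2$ unretired neighbors in $R^+$ at its turn. A regular run infects all of $F$. Moreover:*

*(a) The run fails to be regular with probability at most $|F|(4e\Delta b/a^2)^{a/2}$.*

*(b) Let $\lambda\ge1$. Let $S\subseteq R$ satisfy $|S|\le\Delta$ and $\deg(v,S)\le a/(4\lambda)$ for all $v\in F$. The probability that the run is regular and retires at least $x$ members of $S$ is at most $\lambda^{-x}\exp(4\lambda\Delta b/a)$.*

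**Proof** Halt just before the first target that violates regularity. Each earlier target retires exactly one member of $R^+$, chosen uniformly from at least $a/2$ candidates.

For (a), fix $v\in F$ and let $T$ be its neighborhood in $R^+$. Given the past, a target $w$ retires a member of $T$ with probability at most $2\deg(w,T)/a$. These bounds sum to at most $\mu=2\Delta b/a$. For the run to halt at $v$, at least $k=\lceil a/2\rceil$ targets must do so. This has probability at most $\mu^k/k!\le(e\mu/k)^k$. Summing over $v$ proves (a), which is trivial if $4e\Delta b>a^2$.

For (b), let $X_v$ count the members of $S$ retired at the turn of $v$, with $X_v=0$ after halting. Put $\pi_v=2\deg(v,S)/a$. If $X_v\ge i$, then the first $i$ members of $S\cup R^+$ in the order for $v$ lie in $S$, and the first $i-1$ of them lie outside $R^+$. Each of these draws has at least $a/2$ candidates. Hence $P(X_v\ge i\mid\text{past})\le\pi_v^i$.

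Since $\lambda\pi_v\le1/2$,

$$E[\lambda^{X_v}\mid\text{past}]\le1+\sum_{i\ge1}(\lambda\pi_v)^i\le e^{2\lambda\pi_v}.$$

Multiply over $v$, use $\sum_v\pi_v\le2\Delta b/a$, and apply Markov's inequality. ∎

## 3.4 Mixing Networks

The attacker sacrifices a set $W$ of slightly more than $\beta M$ computers and keeps most of the others in reserve. The next result says that it suffices for every computer to have enough neighbors outside $W$.

**Proposition 3.4.1** *Fix $p>1/2$ and $\epsilon,C>0$. Let $G$ be $(r,\gamma)$-mixing with $\gamma\to0$ and maximum degree at most $Cr$. Suppose that some $W\subseteq V$ satisfies*

$$|W|\ge(\beta+\epsilon)M,\qquad\sum_{v\in V}q^{\deg(v,V\setminus W)-\epsilon r}\to0.\tag{3.5}$$

*Then $\theta(G)\to\alpha$.*

**Proof** By Proposition 3.2.1(a), only a lower bound is needed. Condition (3.5) implies that $\log M=O(r)$ and that eventually all degrees are at least $\epsilon r$.

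*Preparation.* There are a constant $\kappa>0$ and disjoint sets $U\ni o$ and $H$ such that $|U\cup H|\le\epsilon M/2$ and, for every $v$,

$$\deg(v,U)\ge\kappa r,\qquad\deg(v,H)\ge\kappa r,\qquad\deg(v,U\cup H)\le\epsilon r/2.$$

To see this, assign computers independently to $U$ and to $H$, each with a small constant probability. The event that $\deg(v,U)$ or $\deg(v,H)$ is not within a factor two of its mean has probability $e^{-\Omega(r)}$. It depends on at most $(Cr)^2$ other such events, so the local lemma avoids them all. Double counting bounds $|U\cup H|$, and moving $o$ into $U$ changes each count by at most one.

Put $W'=W\setminus(U\cup H)$ and $R=V\setminus(W\cup U\cup H)$.

*Phase 1: a backbone.* Keep a stack, initially $(o)$. If its top has a fresh neighbor in $U$, attack that neighbor. Push the target after a success, and pop the source after a failure. If the top has no such neighbor, pop it and call it *abandoned*. The stack is always a live path from $o$. Stop after $\lfloor\kappa M/2\rfloor-1$ attacks, or if the stack empties.

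After $t$ attacks, at most $t+1$ computers are not fresh, and every abandoned computer has at least $\kappa r$ neighbors among them. By (3.3), at most $(2\gamma/\kappa)^2(t+1)$ computers are abandoned. The stack therefore has height at least

$$X_t-(2\gamma/\kappa)^2(t+1),$$

where $X_t$ is the walk in Proposition 3.2.1(a), extended to all times.

For $c>0$ let $\mathcal E_c$ be the event that $X_t\ge c(t+1)$ for all $t\ge0$. By the strong law, $P(\mathcal E_c)\uparrow\alpha$ as $c\downarrow0$. Fix a small $c$. It suffices to complete the takeover with probability $1-o(1)$ given $\mathcal E_c$, using new coins from now on.

On $\mathcal E_c$ the final stack has $\Omega(M)$ members. Retire its lower half $B$, and let $B'$ be its upper half. Call a computer *covered* if it has a neighbor in $B$. Live covered computers are secure. By (3.2), only $o(M)$ computers are uncovered.

*Phase 2: almost all computers.* The *pool* consists of the live covered members of $B'\cup W'$. Its initial size is $\Omega(M)$. Attack fresh covered members of $W'$ from the pool for as long as possible. Then attack arbitrary fresh covered computers from the pool for as long as possible.

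With probability $1-o(1)$, throughout this phase the number of removals is at most $\beta$ times the number of successes plus $o(M)$. In the first part every success joins the pool, and $\beta<1$, so the pool keeps size $\Omega(M)$. By (3.2), that part ends with all but $o(M)$ members of $W'$ infected.

In the second part the pool has at least

$$|W'|-\beta M-o(M)\ge(\epsilon/2-o(1))M$$

members. Another use of (3.2) shows that the remaining fresh set $Z$ has size $o(M)$. All members of $(H\cup R)\setminus Z$ are secure and have never attacked.

*Phase 3: scattering the remainder.* By (3.3), every nonempty $S\subseteq Z$ has a member with fewer than $\kappa r/2$ neighbors in $S$. We can therefore order $Z$ so that each member has fewer than $\kappa r/2$ later neighbors.

Call a neighbor of $z\in Z$ *eligible* if it lies in $H$ and is not a later member of $Z$. Each $z$ has at least $\kappa r/2$ eligible neighbors.

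Let $K$ be a large constant. For $S\subseteq Z$, let $T$ be the union of its eligible neighborhoods. Either $|T|>\kappa M/4$, or (3.3) gives $|S|\le(4\gamma/\kappa)^2|T|$. In both cases $|T|\ge K|S|$ for large $M$. Hall's theorem gives every $z$ a set of $K$ eligible *helpers*, with these sets pairwise disjoint.

Process $Z$ in order. The live helpers of $z$ attack it until one succeeds, and are then retired. By induction, all these helpers and all newly infected computers are secure. Let $F$ be the set left fresh. For large $K$ we claim that, given the earlier phases,

$$P(S\subseteq F)\le f^{|S|}\quad\text{for all }S\subseteq Z,\qquad f=2eKq^{K-1}.\tag{3.6}$$

Give each helper one coin. If $S\subseteq F$ is nonempty, enlarge it to a set $T\subseteq F$ by repeatedly adding those helpers of its members that lie in $F$. Put $t=|T|$.

Explore $T$ from $S$ in a fixed manner, recording which helpers of each member lie in $T$. This encodes $T$ by a binary string of length $Kt$ with at most $t$ ones, so there are at most $(eK)^t$ possibilities. At least $(K-1)t$ helpers of $T$ lie outside $T$. They were live when needed, so all their coins failed. Summing $(eKq^{K-1})^t$ over $t\ge|S|$ proves (3.6).

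Now fix $\tau>0$. By (3.6), for large $K$,

$$P(\deg(v,F)\ge\tau r)\le(eCf/\tau)^{\tau r}\le M^{-2}.$$

Thus, with probability $1-o(1)$, every computer has at most $\tau r$ neighbors in $F$.

*Phase 4: finishing.* Give every member of $R$ a new coin. We have $\deg(v,R)\ge\deg(v,V\setminus W)-\epsilon r/2$. Apply (3.4) with $\xi=\epsilon/2$, and sum using (3.5). With probability $1-o(1)$, every computer has at least $\sigma r$ neighbors in $R$ with successful coins. The constant $\sigma$ does not depend on $\tau$ or $K$.

Take $\tau\le\sigma/2$, and run the Finishing Algorithm on $F$ and $R\setminus F$. Proposition 3.3.1(a), with $a=\sigma r/2$, $\Delta=Cr$ and $b=\tau r$, bounds its failure probability by

$$M(16eC\tau/\sigma^2)^{\sigma r/4}.$$

Since $\log M=O(r)$, this tends to zero if $\tau$ was chosen small enough. ∎

## 3.5 Blocks of a Hypercube

On a hypercube we avoid the obstacle of Proposition 3.2.2. We split a subcube into classes, so that almost all neighbors of a computer lie in its own class. Each class is infected completely while it is nearly intact. Only then is it spent on infecting the next class.

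### 3.5.1 The Policy

Color all computers independently. The five colors *anchor*, *starter* and *courier of type 1, 2 or 3* each have probability $\delta$. The remaining computers are *ordinary*. Let $Y$ be a set of previously infected computers, all retired.

A *block* is a subcube $Q\cong\{0,1\}^j$ with a type in $\{1,2,3\}$ and a *supplier*. The supplier is a set $Q'$, disjoint from $Q$ and joined to it by a perfect matching $v\mapsto v'$. Put

$$Y_Q=\{v\in Q: v\in Y\text{ or }v'\in Y\}.$$

The block is *ready* if $|Y_Q|\le\sqrt j$, all of $Q\setminus Y$ is fresh, and all couriers of its type in $Q'\setminus Y$ are secure and unretired.

To *simulate* an attack means to read its coin privately, without touching the network. The decision to simulate is always made before the coin is read.

**Seeding.** Each anchor or starter $v\in Q$ whose partner $v'$ is a courier of the block's type is attacked from $v'$. For $v\in Y_Q$ the attack is simulated. Call $v$ *seeded* if the coin succeeds. Retire the couriers that attacked and the infected anchors.

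Independently over $v\in Q$, a computer is a seeded anchor with probability $\delta^2p$, and a seeded starter with the same probability. In this section a computer is *covered* if it has more than $\sqrt j$ seeded anchors as neighbors in $Q$. In a ready block, at least one of these is really infected and secure.

**Classes.** Take $N=2^h$ with $(N-1)\delta^2p\ge1$. Choose disjoint ordered sets of *outer* coordinates $D_1,\dots,D_N$, each of size $m(N-1)$. Give the coordinates of each $D_t$ labels $g_i$ that run $m$ times through the nonzero elements of $\mathbb F_2^h$. The other coordinates are *inner* and have label $0$.

The level sets of $x\mapsto\sum_ix_ig_i$ are the classes $V_1,\dots,V_N$. The neighbors of a computer in its own class are exactly its $j-O(1)$ inner neighbors. We write $x+e_i$ for $x$ with coordinate $i$ flipped.

**Ideal exchange $t$.** This is an auxiliary process with its own coins. Initially all of $V_t$ is *waiting*. For $t=1$, the *active* computers are the seeded starters outside $V_1$. For $t>1$, they are the ordinary members of $V_{t-1}$.

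Process the coordinates $i\in D_t$ in order. If $v$ is waiting and $v+e_i$ is active, the latter attacks $v$ with probability $\rho$, independently. After a failure the source ceases to be active. After a success $v$ ceases to wait, and the source is called its *ideal infector*. Computers still waiting at the end are *missed*.

**Block Algorithm**

1. **Seed** the block.
2. **For** $t=1,\dots,N$, perform steps 3 and 4.
3. **Follow** ideal exchange $t$. Make an attack for real if its source is secure and unretired and its target is fresh and covered. Otherwise simulate it.
4. **Run** the Finishing Algorithm on the fresh set $F_t\subseteq V_t$ and the set $R_t$ of ordinary computers just infected in step 3.

Every computer infected here is secure, through its courier, a neighboring anchor, or its source in step 4. No courier of $Q$ attacks or is retired.

### 3.5.2 Properties

**Proposition 3.5.1** *If $p>1/2$ and $5\delta\le\alpha/2$, then each member of $V_t$ is missed with probability at most $\exp(-m\rho p\alpha/2)$.*

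**Proof** During an ideal exchange, the state of $x$ depends only on the initial states and exchange randomness in the subcube through $x$ spanned by the coordinates already processed. Just before coordinate $i$, the states of $x$ and $x+e_i$ are therefore independent.

By induction, all members of $V_t$ are waiting with a common probability $z$, and all members of $V_c$, for $c\ne t$, are active with a common probability $a_c$. A coordinate matches $V_t$ with one class $V_c$, and makes the updates

$$z\leftarrow z-\rho p\,a_cz,\qquad a_c\leftarrow a_c-\rho q\,a_cz$$

simultaneously. Thus $\sum_ca_c-\beta z$ is conserved. Initially it is at least $1-5\delta-\beta\ge\alpha/2$, so $\sum_ca_c\ge\alpha/2$ at all times.

One run through the labels uses each other class once. It multiplies $z$ by $\prod_c(1-\rho pa_c)\le e^{-\rho p\alpha/2}$, where the $a_c$ are taken at the start of the run. There are $m$ runs. ∎

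**Proposition 3.5.2** *Fix $p>1/2$ and $\epsilon\in(0,1)$. There are constants $\delta,N,\rho,m$ such that, for all large $j$, the probability that the block is ready and the Block Algorithm leaves a member of $Q$ fresh is at most $2^jq^{(1-\epsilon)j}$.*

**Proof** Give each computer a coin for use in step 4. Choose $\delta$ so small that $5\delta\le\alpha/2$ and $1-(1-5\delta)p\le q^{1-\epsilon/4}$. This fixes $N$. By (3.4), there is $\sigma\in(0,1)$ for which the following condition fails at a given $w\in Q$ with probability at most $q^{(1-\epsilon/2)j}$.

**(G1)** At least $\sigma j$ inner neighbors of $w$ are ordinary and have successful finishing coins.

Choose $\tau_N\le\sigma/4$ with $(16e\tau_N/\sigma^2)^{\sigma/4}\le q$. For $t=N,\dots,1$, put

$$\lambda_t=(e/q)^{2/\tau_t},\qquad\tau_{t-1}=\min\{\tau_t/5,\ \sigma/(8\lambda_t)\}.$$

Choose $\rho>0$ with $(e\rho/\tau_0)^{\tau_0}\le q$. Finally, choose $m$ so that the bound in Proposition 3.5.1 is at most $\rho$. Consider three further conditions.

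**(G2)** At most $\tau_0j$ inner neighbors of $w$ are missed.

**(G3)** For each outer coordinate $i$, at most $\tau_0j$ inner neighbors $v$ of $w$ have ideal infector $v+e_i$.

**(G4)** At most $\tau_0j$ inner neighbors of $w$ are uncovered.

The ideal exchanges are independent across distinct values of the inner coordinates. Each event counted in (G2) or (G3) has probability at most $\rho$. These conditions therefore fail with probability $O((e\rho/\tau_0)^{\tau_0j})=O(q^j)$.

For (G4), fix a set $I$ of $\lceil\tau_0j\rceil$ inner coordinates. The sets $\{w+e_l+e_{l'}:l'\notin I\}$, for $l\in I$, are disjoint and have at least $j/2$ members each. Each contains at most $\sqrt j$ seeded anchors with probability $e^{-\Omega(j)}$. Summing over $I$, condition (G4) fails with probability at most $2^je^{-\Omega(j^2)}$.

Now condition on the history before the block, the colors, the ideal exchanges and all coins. Assume that the block is ready and that (G1)–(G4) hold for every $w$. Only the finishing orders remain random. We show by induction that, apart from an event of probability $O(2^jq^j)$ at each stage,

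$$\deg(w,F_t)\le\tau_tj\quad\text{for all }w\in V_t,\tag{3.7}$$

and finishing run $t$ is regular.

First suppose that (3.7) holds. Every ordinary member of $V_t\setminus(F_t\cup Y_Q)$ lies in $R_t$. By (G1), each target has at least $\sigma j-\tau_tj-\sqrt j\ge\sigma j/2$ neighbors in $R_t^+$. Proposition 3.3.1 applies with

$$a=\sigma j/2,\qquad\Delta=j,\qquad b=\tau_tj.$$

By part (a), run $t$ is regular except with probability $2^jq^j$.

It remains to derive (3.7) from the earlier stages. A member of $F_t$ is missed, or is uncovered, or has an ideal infector that could not be used. Such an infector lies in $Y_Q$ or was retired in finishing run $t-1$. Distinct inner neighbors of $w$ have distinct ideal infectors. Hence

$$\deg(w,F_t)\le2\tau_0j+\sqrt j+X_w\le\tau_tj/2+X_w,$$

where $X_w$ counts those of these infectors that were retired in run $t-1$. For $t=1$ we have $X_w=0$.

For $t>1$, let $S_w$ be the set of these infectors that lie in $R_{t-1}$. Under our conditioning it is determined before run $t-1$, and $|S_w|\le j$. Its members have the form $w+e_l+e_i$, with $l$ inner and $i$ outer.

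If $v\in V_{t-1}$ is adjacent to such a member, the outer coordinates of $v$ determine $i$. When $v=w+e_i$, condition (G3) gives $\deg(v,S_w)\le\tau_0j$. Otherwise $v$ differs from $w+e_i$ in two inner coordinates, and $\deg(v,S_w)\le2$. In both cases $\deg(v,S_w)\le a/(4\lambda_t)$ for large $j$.

Proposition 3.3.1(b) now bounds the probability that run $t-1$ is regular and $X_w\ge\tau_tj/2$ by

$$\lambda_t^{-\tau_tj/2}\exp(8\lambda_t\tau_{t-1}j/\sigma)\le(q/e)^je^j=q^j.$$

A union bound over $w$ completes the induction. The total failure probability is at most $2^j\big(q^{(1-\epsilon/2)j}+O(q^j)\big)$, which proves the claim. ∎

# CHAPTER 4: Analysis and Results

This chapter derives the three thresholds. Throughout, $p>1/2$ and $\epsilon>0$ are fixed. For $p\le1/2$, Proposition 3.2.1(a) gives $\theta(G)\to0$ on every sequence of networks.

## 4.1 Regular Expanders

**Theorem 4.1** *Let $G$ be $r$-regular, with all nontrivial adjacency eigenvalues $o(r)$ in absolute value. Then $\theta(G)\to0$ if $r\le(1-\epsilon)\Lambda/\alpha$, and $\theta(G)\to\alpha$ if $r\ge(1+\epsilon)\Lambda/\alpha$.*

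**Proof** The graph is $(r,o(1))$-mixing, so the first assertion is Proposition 3.2.2.

For the second, fix a small $\eta>0$ and put each computer in $W$ with probability $\beta+2\eta$. Chernoff bounds and the local lemma give a choice with $(\beta+\eta)r\le\deg(v,W)\le(\beta+3\eta)r$ for all $v$. Double counting gives $|W|\ge(\beta+\eta)M$. For small $\eta$,

$$\sum_vq^{\deg(v,V\setminus W)-\eta r}\le Mq^{(\alpha-4\eta)r}\to0.$$

Apply Proposition 3.4.1. ∎

**Conclusion:** On these expanders, takeover requires asymptotically $1/(1-d/d_c)$ times the degree at which percolation stops isolating computers. For $s=d=0.3$ the factor is $10/3$.

## 4.2 Random Networks

**Theorem 4.2** *Let $G=G(M,c\log M/M)$ with $c>0$ fixed, and put*

$$c_*=\max\left\{\frac1p,\ \frac{1}{\alpha\log(1/q)}\right\}.$$

*In probability, $\theta(G)\to0$ if $c<c_*$, and $\theta(G)\to\alpha$ if $c>c_*$.*

**Proof** Put $r=c\log M$. By spectral concentration and Chernoff bounds, with probability $1-o(1)$ the graph is $(r,O(r^{-1/2}))$-mixing and has maximum degree $O(r)$.

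If $pc<1$, then $G_p$ is disconnected with probability $1-o(1)$, and Proposition 3.2.1(b) gives $E\theta(G)\to0$. If $c\alpha\log(1/q)<1$, use Proposition 3.2.2.

Let $c>c_*$. Fix a small $\eta>0$ and a deterministic set $W_0$ of $\lceil(\beta+2\eta)M\rceil$ computers. Call $v$ *weak* if $\deg(v,V\setminus W_0)<(\alpha-3\eta)r$. This has probability $M^{-\Omega(1)}$, so with probability $1-o(1)$ the weak computers have $o(M)$ neighbors in total. Delete these neighbors from $W_0$ to obtain $W$, with $|W|\ge(\beta+\eta)M$.

Consider the sum in (3.5), with $\eta$ in place of $\epsilon$. Computers that are not weak contribute at most $Mq^{(\alpha-4\eta)r}$. Weak computers have no neighbor in $W$, so they contribute at most $q^{-\eta r}\sum_vq^{\deg(v,V)}$. The expectation of this last quantity is

$$q^{-\eta r}M(1-pr/M)^{M-1}=M^{1-pc+\eta c\log(1/q)+o(1)}.$$

For small $\eta$, both contributions tend to zero in probability. Apply Proposition 3.4.1. ∎

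**Conclusion:** The two terms in $c_*$ cross at $p\approx0.704$. Above this value, takeover has the same threshold as connectivity of $G_p$. Below it, the accumulated loss of sources determines the threshold.

## 4.3 Hypercubes and Chains of Hypercubes

A *chain of $k$-cubes* consists of $L\ge1$ copies of $\{0,1\}^k$, with corresponding computers of consecutive copies linked. It has $M=L2^k$ computers and maximum degree at most $k+2$.

**Theorem 4.3** *Let $G$ be a chain of $k$-cubes with the home node in the first cube. Then $\theta(G)\to0$ if $k\le(1-\epsilon)\Lambda$, and $\theta(G)\to\alpha$ if $k\ge(1+\epsilon)\Lambda$.*

**Proof** Proposition 3.2.1 gives the first assertion and the upper bound in the second.

For the lower bound, choose $\eta>0$ with $2q^{1-\eta}<1$ and $(1-\eta)(1+\epsilon)>1$. Fix $\xi>0$. Choose a constant $J$ such that Proposition 3.5.2, with $\eta$ in place of $\epsilon$, holds for $j\ge J-1$, and

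$$2\sum_{j\ge J-1}(2q^{1-\eta})^j<\xi.$$

*Opening.* Work in the first cube. Call a coordinate *new* if it exceeds $J$ and no attack has used it. Starting from $(o)$, let the top of a stack attack along a new coordinate, pushing after a success and popping after a failure. Every such target is fresh. For any constant $T$, the stack reaches height $T+1$ within a bounded number of attacks with probability at least $\alpha-\xi$.

Then make up to $T$ trials, stopping at the first success. In a trial, the top attacks a computer $y$ along a new coordinate. If this succeeds, the attacker tries to infect, along a spanning tree, the subcube through $y$ spanned by the first $J$ coordinates. He abandons the trial at its first failure.

Each trial succeeds with probability $p^{2^J}$ and removes at most the top of the stack. For large $T$, the opening thus produces an entirely live $J$-cube, joined to $o$, with probability at least $\alpha-2\xi$. It infects only a bounded number of computers.

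Every other computer infected so far differs from $y$ in the last new coordinate. After an automorphism, $y=0$, the live subcube is $B=\{0,1\}^J\times\{0\}^{k-J}$, and all those other computers have $x_k=1$.

*Blocks.* For $J-1\le j\le k-1$, put

$$C_j=\{0,1\}^j\times\{1\}\times\{0\}^{k-j-1}.$$

The set $C_{J-1}$ is half of $B$, and $C_J,\dots,C_{k-1}$ partition the rest of the first cube. Let $Y$ consist of all computers infected in the opening, except those of $C_{J-1}$. Retire $Y$. Then $C_{J-1}$ is secure through the other half of $B$.

Draw the colors. For $j\ge J$, split $C_j$ into halves $C_j^1$ and $C_j^0$ according to $x_j$. Run the Block Algorithm in the following order.

1. For $j=J,\dots,k-1$, take $C_j^1$ with supplier $C_{j-1}$ and type 1, followed by $C_j^0$ with supplier $C_j^1$ and type 2.
2. Take each later cube as one block, with the preceding cube as supplier and type 3.

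No computer belongs to two suppliers of the same type, so each courier is needed at most once. The set $Y_Q$ is empty for blocks of dimension below $k-2$, and has bounded size for the others. Hence, for large $k$, each block is ready if all earlier ones were completed.

By Proposition 3.5.2, the probability that some block is the first to fail is at most

$$2\sum_{j\ge J-1}(2q^{1-\eta})^j+L2^kq^{(1-\eta)k}\le\xi+M^{1-(1-\eta)(1+\epsilon)}=\xi+o(1).$$

Thus $\liminf\theta(G)\ge\alpha-3\xi$, and $\xi$ was arbitrary. ∎

For small $\epsilon$, the choice $L=\lfloor(q^{-1/(1+\epsilon)}/2)^k\rfloor$ gives chains with maximum degree $(1+\epsilon+o(1))\Lambda$ and $\theta\to\alpha$. The constant in Proposition 3.2.1(c) is therefore best possible for every $p>1/2$.

For a single cube, $k/\Lambda=\log(1/q)/\log2$, which exceeds one exactly when $p>1/2$. Together with Proposition 3.2.1(a), this gives the following.

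**Corollary 4.4** *For all fixed $s\in(0,1)$ and $d\in(0,1]$,*

$$\lim_{k\to\infty}\theta(\{0,1\}^k)=\max\left\{1-\frac d{d_c},\,0\right\}.$$

**Conclusion:** For $1/2<p\le0.7$ we have $\alpha\log(1/q)<\log2$. In this range the hypercube is taken over with limiting probability $\alpha$. On an expander as in Theorem 4.1 with the same size and degree, the limit is zero.

# CHAPTER 5: Conclusions

We can now answer the questions of Section 1.4.

For $d<d_c$, a takeover with probability bounded away from zero requires maximum degree at least $(1-o(1))\log M/\log(1/q)$. Chains of hypercubes show that the constant cannot be improved.

Against this objective, strong expansion helps the defender. The attacker loses a fraction $d/d_c$ of the network along the way. On a hypercube he can confine most of these losses to regions that he has already completed. On an expander they necessarily deplete the neighborhoods of his last targets.

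The value $d_c=s/(1-s)$, found in [1] by an approximate argument about the linear network, is the exact takeover threshold of the hypercube. No sequence of networks has a higher one.

Our results concern the infection phase and give no regret bound. They assume a known topology and do not describe the critical windows. The thresholds for an attacker who discovers links only as he advances remain open.

# List of References

[1] D. Kronzilber, "Multi-armed bandit models of network intrusion in the cyber domain," M.S. thesis, Naval Postgraduate School, Monterey, CA, 2017.

[2] P. Erdős and A. Rényi, "On random graphs I," *Publicationes Mathematicae Debrecen*, vol. 6, pp. 290–297, 1959.

[3] Yu. D. Burtin, "On the probability of connectedness of a random subgraph of the n-cube," *Problemy Peredachi Informatsii*, vol. 13, 1977.

[4] P. Erdős and J. Spencer, "Evolution of the n-cube," *Computers & Mathematics with Applications*, vol. 5, pp. 33–39, 1979.

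[5] S. Diskin and A. Geisler, "Minimum degree k and k-connectedness usually arrive together," arXiv:2409.14398, 2024.

[6] M. Krivelevich and B. Sudakov, "The phase transition in random graphs: A simple proof," *Random Structures & Algorithms*, vol. 43, pp. 131–138, 2013.

[7] B. Sudakov and J. Vondrák, "Nearly optimal embeddings of trees," arXiv:0707.2079, 2007.

[8] G. Cybenko, "Dynamic load balancing for distributed memory multiprocessors," *Journal of Parallel and Distributed Computing*, vol. 7, pp. 279–301, 1989.

[9] W. Kouam and S. Rass, "Game-theoretic modeling of stealthy intrusion defense against MDP-based attackers," arXiv:2603.09587, 2026.

[10] A. Anagnostopoulos, I. R. Cohen, S. Leonardi, and J. Łącki, "Stochastic graph exploration," in *ICALP*, 2019, pp. 136:1–136:14.

[11] K. Petručeņa, "An optimal survival strategy for online graph exploration with fatal vertices," arXiv:2611.23540, 2026.

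[12] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[13] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Annals of Statistics*, vol. 43, pp. 215–237, 2015.
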